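# On the Oracle Complexity of Agnostic Learning from Drifting Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line prediction from independent examples with arbitrary label noise, when the distribution of the instances changes by at most $\gamma$ per trial in total variation distance. The learner's probability of a mistake, averaged over the trials, is compared with that of a sequence of functions from a class $F$ of VC-dimension $d$. This sequence is fixed in advance, and consecutive functions disagree with probability at most $\gamma$.

Given an oracle that minimizes disagreements over *set differences* of members of $F$, a polynomial-time algorithm comes within $\epsilon$ of every such sequence if $\gamma=O(\epsilon^2/(d\log^5(d/\epsilon)))$. Up to logarithmic factors, this is the rate known for noise-free learning.

An oracle for $F$ itself is not enough. Suppose that an algorithm sees $F$ only through an oracle returning its best member, under any objective the algorithm chooses. With at most $2^{d/10}$ calls, and between $1/\gamma$ and $2^{d/10}$ trials, it needs $\gamma=O(\epsilon^3/d)$ in the worst case over classes. The rate of Barve and Long is therefore optimal for such algorithms, up to a logarithmic factor.

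## 1 Introduction

On each of a sequence of trials, a learner is shown an instance $x_t$, guesses a bit, and is then told the label $y_t$. In the model of Bartlett [Bar92], the examples $(x_t,y_t)$ are independent, and their distribution $P_t$ moves by at most $\gamma$ per trial. One asks how large $\gamma$ may be if the learner is to come within $\epsilon$ of a class $F$ of VC-dimension $d$.

There are two known answers. Without noise, the tolerable drift is $\Theta(\epsilon^2/d)$ [Bar92, HL94, Lon99]. With unrestricted noise it is $\Theta(\epsilon^3/d)$. Barve and Long [BL97] proved the latter to within a logarithmic factor, which Long [Lon99] removed. Their algorithm picks the member of $F$ with the fewest disagreements on recent examples, and they closed by asking for efficient agnostic algorithms for a drifting environment.

The lower bound of [BL97] makes the learner fail on one chosen trial. One can repeat the construction to make it fail on average, but the optimal function then jumps about once every $\epsilon/\gamma$ trials, and so moves $1/\epsilon$ times faster than the distribution. We ask what can be achieved on average, and by what computation, against functions that move no faster than the distribution.

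Let $D_t$ be the distribution of $x_t$. For a benchmark sequence $f_1,\dots,f_T\in F$, define the *total drift* by

$$W=1+\sum_{t<T}\Big(d_{TV}(D_t,D_{t+1})+D_t\{f_t\ne f_{t+1}\}\Big).$$

The *regret* is the learner's expected number of mistakes minus that of the benchmark. The conditional distribution of the labels does not enter $W$, and may change arbitrarily between trials.

Our first result is an algorithm with regret

$$O\big(\sqrt{dWT}\,\log^{5/2}T\big).$$

It runs in polynomial time, given a subroutine that minimizes disagreements over the functions in $F$ and their differences $f\wedge\neg f'$. For every class, the bound is optimal up to the logarithmic factor. It implies that drift at a rate of nearly $\epsilon^2/d$ is tolerable whatever the noise. For classes such as unions of intervals, the subroutine itself takes time polynomial in $d$ and the sample size.

Our second result is that a subroutine for $F$ alone cannot do this. Such a subroutine yields regret $O((dW)^{1/3}T^{2/3}\log T)$. For a black-box algorithm, and $T$ up to exponential in $d$, improving this by more than the logarithmic factor takes $2^{\Omega(d)}$ calls. The lower bound holds in the original model of [BL97], against the best function on each trial. It also holds if the subroutine minimizes an arbitrary objective, so reweighting, regularization and constraints do not help.

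Both results assume independent examples. The upper bound concerns the average over trials, and by [BL97] it cannot hold on each trial separately.

Much of the later work on drift has weakened the measure of change or removed the need to know it [MM12, HKY15, MU23]. The resulting general agnostic bounds keep the cube root. Ma, Cao, Diakonikolas and Diakonikolas [MCDD26] obtained a square root when the noise rate is bounded away from $1/2$, by minimizing disagreements. They also gave evidence that polynomial-time learners of large-margin halfspaces must pay a cube root in that setting. The obstacle found here is different, since it remains when minimizing disagreements is free.

Against a *fixed* function, square-root regret under changing distributions was proved by Wu, Grama and Szpankowski [WGS23] and by Blanchard [Bla24]. Their algorithms enumerate the labelings of the sample. Blanchard's theorem gives our bound when $f_1=\dots=f_T$. Oracle-based algorithms that compete with a fixed function have been studied for a known reference distribution [BDGR22, HHSY22], for well-specified labels [BRS24], and for identically distributed instances [WSS24, BH26]. Several of these papers allow labels that depend on earlier examples, which we do not. We know of no published bound of order $\sqrt{dWT}$ for general classes with a moving benchmark and unrestricted noise, even with unlimited computation.

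Our algorithm writes the benchmark as a sum of corrections, one for each dyadic interval of time, in the spirit of on-line chaining [GG15]. A correction for a short interval consists of set differences of small probability, which makes it cheap to learn. All the corrections are fitted together in one convex program, perturbed as in [KV05, BDGR22, HHSY22].

The main step is to show that a new example rarely moves the solution, although the learner has no source of fresh instances. For this the learner discards a random third of the examples and replaces another third by noise. The effect of the new example is compared with the effect that the discarded ones would have had. That in turn is bounded by how well the solution fits the noise, which the symmetrization of [BL97] controls.

For the lower bound, we hide a slowly moving sequence among random functions. Each member of the sequence is too weakly correlated with the data to stand out when functions are scored one at a time. Hazan and Koren [HK16] proved oracle lower bounds for adversarially chosen examples; in our construction the instances are uniformly distributed.

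## 2 Preliminaries

### 2.1 Definitions

Fix a countable set $X$ and a number $T\ge2$ of trials, and put $L=\ln(2T+1)$. Constants hidden by $O(\cdot)$ are absolute. We write $z_+=\max\{z,0\}$ and $d_{TV}(D,D')=\frac12\sum_x|D(x)-D'(x)|$.

The examples $(x_t,y_t)$ are drawn independently from unknown distributions $P_t$ on $X\times\{0,1\}$, with marginals $D_t$ on $X$. A *strategy* uses the earlier examples, $x_t$ and its own random bits to choose $p_t\in[0,1]$, and predicts 1 with probability $p_t$. Its regret against $f_1,\dots,f_T$ is

$$\sum_{t=1}^T\Big(\mathbf E|p_t-y_t|-\mathbf E|f_t(x_t)-y_t|\Big).$$

The functions $f_t$ may depend on the distributions, but not on the examples drawn.

Let $w_t=d_{TV}(D_t,D_{t+1})+D_t\{f_t\ne f_{t+1}\}$, so that $W=1+\sum_{t<T}w_t$. For an interval $I$ of trials, let $W_I$ be the sum of $w_t$, and $V_I$ the sum of $d_{TV}(D_t,D_{t+1})$, over those $t$ with $t,t+1\in I$.

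A *minimizer* for a class $H$ takes a list of examples and returns a member of $H$ with the fewest disagreements on the list. A call, or an evaluation of a returned function, counts as one step. By repeating examples, one can use a minimizer to minimize $\sum_s n_sh(x_s)$ for integers $n_s$ of polynomial magnitude and either sign.

We call $H$ a *difference class* for $F$ if it contains $F$ and every function $f\wedge\neg f'$ with $f,f'\in F$. By Lemma 1 below, the smallest such class has VC-dimension $O(\mathrm{VCdim}(F))$. The set of finite convex combinations of members of $H$ is denoted by $\mathrm{conv}(H)$.

### 2.2 Tools

We use three standard facts.

**Lemma 1 ([Sau72])** *A class of VC-dimension $d$ has at most $(m+1)^d$ restrictions to any $m$ points.*

**Lemma 2 (see [CL06])** *On every sequence of $T$ examples, the exponentially weighted average of $N$ strategies has total loss $\sum_t|p_t-y_t|$ at most $\sqrt{(T/2)\ln N}$ more than the best of them.*

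**Lemma 3 ([Zin03])** *Let $v^1,\dots,v^m\in\mathbf R^r$ and $N>0$. Put $\theta^1=0$, and let $\theta^{i+1}$ be the point of $[0,1]^r$ nearest to $\theta^i+v^i/N$. Then for every $\theta\in[0,1]^r$,*

$$\sum_i\langle v^i,\theta-\theta^i\rangle\le \frac{Nr}{2}+\frac1{2N}\sum_i\|v^i\|^2 .$$

We also need two bounds on how well a class can fit noise. The second is an offset inequality of the kind studied in [LRS15], for examples that are not identically distributed.

**Lemma 4** *Let $H$ have VC-dimension $d$. Let $(x_s,b_s)$ be at most $T$ independent discrete random pairs in $X\times[0,b]$, and let the $\xi_s$ be uniform signs, independent of these and of each other. Then*

$$\mathbf E\sup_{h\in\mathrm{conv}(H)}\sum_s\xi_sb_sh(x_s)\le\Big(2dL\sum_s\mathbf E\,b_s^2\Big)^{1/2},\tag{1}$$

*and for $0<\alpha\le1$,*

$$\mathbf E\sup_{h\in\mathrm{conv}(H)}\sum_s\Big(\xi_sb_sh(x_s)-\alpha\,\mathbf E[b_sh(x_s)]\Big)\le\frac{2bdL}{\alpha}.\tag{2}$$

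**Proof:** Both sums are linear in $h$, so the suprema may be taken over $H$.

For (1), condition on the pairs. By Lemma 1 there are at most $e^{dL}$ different sums, each subgaussian with variance parameter $\sum_sb_s^2$. Their expected maximum is at most $(2dL\sum_sb_s^2)^{1/2}$, and Jensen's inequality gives (1).

For (2), let $(x'_s,b'_s)$ be an independent copy of $(x_s,b_s)$. By Jensen's inequality, the left side is at most

$$\mathbf E\sup_{h\in H}\sum_s\big(\xi_sb_sh(x_s)-\alpha b'_sh(x'_s)\big).$$

Exchange each pair with its copy, independently with probability $1/2$. This preserves the joint distribution. Condition on the pairs as they were before the exchanges, so that at most $e^{dL}$ functions need be considered.

Fix one of them, and put $\theta=\alpha/(2b)$, $z=\theta b_sh(x_s)$ and $z'=\theta b'_sh(x'_s)$. Since $0\le z,z'\le\alpha/2$, we have $\cosh z\le1+\alpha z/2$ and $e^{-\alpha z}\le1-\alpha z/2$, and likewise for $z'$. The moment generating function of the $s$th term at $\theta$ is therefore

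$$\tfrac12\big(e^{-\alpha z'}\cosh z+e^{-\alpha z}\cosh z'\big)\le\tfrac12\Big(1+\frac{\alpha(z-z')}2+1+\frac{\alpha(z'-z)}2\Big)=1.$$

The terms are conditionally independent, so the expected maximum is at most $dL/\theta$. □

## 3 Sufficient Conditions

This section proves the following three statements.

**Theorem 5** *Let $H$ be a difference class for $F$, of VC-dimension $d\ge1$. There is a strategy that is given only $T$ and a minimizer for $H$, runs in time polynomial in $T$, and has regret*

$$O\big(L^{5/2}\sqrt{dWT}\big)$$

*for all $P_1,\dots,P_T$ and all $f_1,\dots,f_T\in F$.*

**Corollary 6** *There is a constant $c_0>0$ such that the following holds. Let $H$ and $d$ be as above, let $0<\epsilon\le1/2$, and let*

$$\gamma=\frac{c_0\,\epsilon^2}{d\ln^5(d/\epsilon)}.$$

*There is a strategy that uses a minimizer for $H$ and time polynomial in $d/\epsilon$ per trial, with the following guarantee. If $d_{TV}(D_t,D_{t+1})\le\gamma$ and $D_t\{f_t\ne f_{t+1}\}\le\gamma$ for all $t$, its regret is at most $\epsilon T$ for every $T\ge4/(\epsilon\gamma)$.*

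**Theorem 7** *Let $F$ have VC-dimension $d\ge1$. Given $T$, $d$ and an upper bound $W$ on the total drift, a strategy that calls a minimizer for $F$ once per trial achieves regret $O(L(dW)^{1/3}T^{2/3})$. Another such strategy achieves regret $O(L\sqrt{dWT})$ against all constant sequences $f_1=\dots=f_T$.*

For example, let $F$ consist of the unions of at most $r$ intervals of the rationals. The unions of at most $2r$ intervals form a difference class of VC-dimension $4r$, and dynamic programming gives a polynomial-time minimizer for it (see [KSS94]). The strategy of Corollary 6 then takes time polynomial in $r/\epsilon$ per trial, with no oracle.

### 3.1 Following the Leader

Both theorems use one scheme, which works with any class $H$ of VC-dimension $d\ge1$. It is specified by a family of $O(T)$ *components*. A component $c$ has an interval $I_c$ of trials, a sign $\sigma_c\in\{-1,1\}$, and a penalty $\eta_c\in[0,1]$ that is a multiple of $1/T$. Let $C_t=\{c:t\in I_c\}$. We require all the sets $C_t$ to have the same size $k$.

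Let $G$ be the set of tuples $g=(g_c)$ with each $g_c\in\mathrm{conv}(H)$. The *vote* of $g$ on trial $t$ is

$$u_t(g)=\sum_{c\in C_t}\sigma_cg_c(x_t).$$

Put $\ell(u,0)=u_+$ and $\ell(u,1)=(1-u)_+$, and define the penalized loss

$$r_t(g)=\ell(u_t(g),y_t)+\sum_{c\in C_t}\eta_cg_c(x_t).$$

For each trial the learner draws a uniform sign $\xi_t$ and a *role*, independently of everything else. These determine a function $\lambda_t$ on $G$.

- With probability $1/3$ the trial is *real*, and $\lambda_t=r_t$.
- With probability $1/3$ it is *blank*, and $\lambda_t=0$.
- For each $c\in C_t$, with probability $q=1/(3k)$ it is a *probe of $c$*, and $\lambda_t(g)=-2k\,\xi_t\,g_c(x_t)$.

Let $\Lambda_t=\sum_{s<t}\lambda_s$, $M_t=\min_G\Lambda_t$ and $\tau=1/T$. Before seeing $x_t$, the learner finds a *leader* $\hat g^t\in G$ with $\Lambda_t(\hat g^t)\le M_t+\tau$. It takes $p_t$ to be the point of $[0,1]$ nearest to $u_t(\hat g^t)$. Note that

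$$|p_t-y_t|\le\ell(u_t(\hat g^t),y_t).\tag{3}$$

**Lemma 8** *With a minimizer for $H$, a leader can be found in time polynomial in $T$.*

**Proof:** For each real trial $s<t$, let $v_s(g)=(1-2y_s)(u_s(g)-y_s)$. Then

$$\ell(u_s(g),y_s)=\max_{0\le\theta_s\le1}\theta_sv_s(g).$$

Hence $\Lambda_t(g)=\max_\theta\Phi(g,\theta)$, where $\Phi(g,\theta)$ is $\langle v(g),\theta\rangle$ plus the penalty and probe terms. The function $\Phi$ is affine in $g$.

Let $N=T^2(k+1)^2$. Run the iteration of Lemma 3 for $N^2$ steps with $v^i=v(g^i)$, where $g^i$ minimizes $\Phi(\cdot,\theta^i)$ and has all its coordinates in $H$. Each $v^i$ has integer entries of magnitude at most $k+1$, so $N\theta^i$ is always an integer vector. Up to a constant, $N\Phi(g,\theta^i)$ thus has the form $\sum_c\sum_sn_{c,s}g_c(x_s)$, with integers $n_{c,s}$ of magnitude $O(Nk)$. One call per component finds $g^i$.

Let $\bar g$ be the average of the $g^i$. Since $\Phi(g^i,\theta^i)\le M_t$ for each $i$, Lemma 3 gives, for every $\theta$,

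$$\Phi(\bar g,\theta)\le M_t+\frac{T+T(k+1)^2}{2N}\le M_t+\tau .$$

So $\bar g$ is a leader. □

Next we measure how much one more example at $x$ could move component $c$. Let

$$\varphi(a)=\max_{g\in G}\big(a\,g_c(x)-\Lambda_t(g)\big),\qquad \psi_{t,c}(x)=\frac{\varphi(2k)+\varphi(-2k)-2\varphi(0)}{2k}.$$

We call $\psi_{t,c}(x)$ the *sensitivity*. It lies in $[0,1]$, because $\varphi$ is convex, nondecreasing and 1-Lipschitz.

**Lemma 9** *For every fixed $g^*\in G$,*

$$\sum_t\mathbf E|p_t-y_t|\le\sum_t\mathbf E\,r_t(g^*)+3+\sum_c\sum_{t\in I_c}\mathbf E\big[4\psi_{t,c}(x_t)-\eta_c\hat g^t_c(x_t)\big].$$

**Proof:** Fix $t$, $c\in C_t$ and $g\in G$, and take $x=x_t$ in the definition of $\varphi$. For $a=\pm2k$,

$$a\,g_c(x_t)-\Lambda_t(g)\le\varphi(a)\qquad\text{and}\qquad-a\,\hat g^t_c(x_t)-\Lambda_t(\hat g^t)\le\varphi(-a).$$

Adding these and using $\varphi(0)=-M_t$ gives

$$2k\,|g_c(x_t)-\hat g^t_c(x_t)|\le\Lambda_t(g)-M_t+2k\,\psi_{t,c}(x_t)+\tau.\tag{4}$$

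Now let $g$ minimize $\Lambda_{t+1}=\Lambda_t+\lambda_t$. On a real trial,

$$\lambda_t(\hat g^t)-\lambda_t(g)\le2\sum_{c\in C_t}|g_c(x_t)-\hat g^t_c(x_t)|,$$

so averaging (4) over $c\in C_t$ gives

$$\lambda_t(\hat g^t)\le M_{t+1}-M_t+2\sum_{c\in C_t}\psi_{t,c}(x_t)+\tau .$$

On a probe of $c$, (4) gives the same inequality with $2k\,\psi_{t,c}(x_t)$ as the sensitivity term. On a blank trial it holds with no such term. The role is independent of the sensitivities, so

$$\mathbf E\lambda_t(\hat g^t)\le\mathbf E[M_{t+1}-M_t]+\frac43\sum_{c\in C_t}\mathbf E\psi_{t,c}(x_t)+\tau .$$

Sum over $t$, using $M_1=0$ and $M_{T+1}\le\sum_t\lambda_t(g^*)$. The role and sign of trial $t$ are independent of $(\hat g^t,x_t,y_t)$. Hence $\mathbf E\lambda_t(\hat g^t)=\frac13\mathbf E\,r_t(\hat g^t)$, and likewise for $g^*$. Multiply by 3 and apply (3). □

### 3.2 Bounding the Sensitivity

Fix a component $c$ and write $I=I_c$. In this subsection $t\in I$, and sums over $s$ run over the trials of $I$ before $t$. Define

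$$\nu(x)=\max_{j\in I}D_j(x),\qquad S_t(x)=\sum_sD_s(x),\qquad a_t(x)=\frac{D_t(x)}{\nu(x)+S_t(x)},$$

ignoring points with $\nu(x)=0$. The weight $a_t$ converts the past distributions into the present one; similar ratios are used in [XFB+23]. Since $a_t\le1$, we have $a_t\le2\ln(1+a_t)$. Also $1+a_t=(\nu+S_t+D_t)/(\nu+S_t)$, so the logarithms telescope. Thus, for every $x$,

$$\sum_{t\in I}a_t(x)\le2L\qquad\text{and}\qquad S_t(x)a_t(x)\le D_t(x)\le\nu(x).\tag{5}$$

Let $\chi_s$ be 1 if trial $s$ is a probe of $c$, and 0 otherwise. The next lemma bounds the sensitivity by the correlation between the leader and the probes.

**Lemma 10** *For every $t\in I$,*

$$\mathbf E\psi_{t,c}(x_t)\le3\sum_x\nu(x)a_t(x)+2\tau+\frac4q\,\mathbf E\sum_s\xi_s\chi_sa_t(x_s)\hat g^t_c(x_s).$$

**Proof:** We first pass from the new example to the blank trials. Let $B(x)$ be the sum of $D_s(x)$ over the blank trials $s$. For fixed $x$, the variable $6B$ has mean $2S_t$ and variance $8\sum_sD_s(x)^2\le8\nu S_t$. If $S_t>0$, apply the inequality $(z-S_t)_+\le z^2/(4S_t)$ to $z=2S_t-6B$. This gives

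$$\mathbf E(S_t-6B)_+\le2\nu,$$

which also holds if $S_t=0$. Now

$$D_t=a_t(\nu+S_t)\le a_t\big(\nu+(S_t-6B)_++6B\big).$$

Since $x_t$ is independent of $\Lambda_t$ and $0\le\psi_{t,c}\le1$,

$$\mathbf E\psi_{t,c}(x_t)\le3\sum_x\nu(x)a_t(x)+6\,\mathbf E\sum_xB(x)a_t(x)\psi_{t,c}(x).\tag{6}$$

Define $\varphi^{s}$ and $\psi^{s}$ like $\varphi$ and $\psi_{t,c}$, with $\Lambda^s=\Lambda_t-\lambda_s$ in place of $\Lambda_t$. Because the examples are independent, $\Lambda^s$ is independent of the example, role and sign of trial $s$. If $s$ is blank, which has probability $1/3$, then $\psi_{t,c}=\psi^s$. So the last term of (6) equals

$$2\sum_s\mathbf E\big[a_t(x_s)\psi^s(x_s)\big].\tag{7}$$

Next we pass to the probes. Take $x=x_s$ in the definition of $\varphi^s$. If $\chi_s=1$, the definition of a leader gives

$$2k\,\xi_s\hat g^t_c(x_s)-\Lambda^s(\hat g^t)\ge\varphi^s(2k\xi_s)-\tau .$$

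Since $\Lambda^s(\hat g^t)\ge-\varphi^s(0)$, it follows that

$$\xi_s\hat g^t_c(x_s)\ge\frac{\varphi^s(2k\xi_s)-\varphi^s(0)-\tau}{2k}.$$

The average of the right side over $\xi_s$ is at least $(\psi^s(x_s)-\tau)/2$. Hence

$$\mathbf E\big[\xi_s\chi_sa_t(x_s)\hat g^t_c(x_s)\big]\ge\frac q2\,\mathbf E\big[a_t(x_s)(\psi^s(x_s)-\tau)\big].$$

Substitute this into (7), and note that $\sum_s\mathbf E\,a_t(x_s)=\sum_xS_t(x)a_t(x)\le1$. □

**Lemma 11** *For every component,*

$$\sum_{t\in I}\mathbf E\psi_{t,c}(x_t)=O\Big(L\sqrt{kd|I|(1+V_I)}\Big).\tag{8}$$

*If $\eta_c>0$, then also*

$$\sum_{t\in I}\mathbf E\big[4\psi_{t,c}(x_t)-\eta_c\hat g^t_c(x_t)\big]\le O\Big(\frac{kdL^2}{\eta_c}+L\sqrt{kd|I|V_I}\Big).\tag{9}$$

**Proof:** Let $\mu(x)=\min_{j\in I}D_j(x)$. Split $X$ into the steady points $X_0=\{x:\nu(x)\le2\mu(x)\}$ and the rest, $X_1$. Write $\nu(Y)=\sum_{x\in Y}\nu(x)$. Since $\sum_x(\nu(x)-\mu(x))\le2V_I$,

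$$\nu(X)\le1+2V_I\qquad\text{and}\qquad\nu(X_1)\le4V_I .$$

By (5), the first two terms in Lemma 10 sum over $t\in I$ to $O(L(1+V_I))$. As $1+V_I\le|I|$, this is within both (8) and (9).

For $Y\subseteq X$, let $Z_t(Y)$ be the last term in Lemma 10, with the sum restricted to those $s$ for which $x_s\in Y$. We apply Lemma 4 with $b_s=\chi_sa_t(x_s)\mathbf 1[x_s\in Y]$. By (5),

$$\sum_s\mathbf E\,b_s^2=q\sum_{x\in Y}S_t(x)a_t(x)^2\le q\sum_{x\in Y}\nu(x)a_t(x).$$

Then (1), the Cauchy–Schwarz inequality and (5) give

$$\sum_{t\in I}Z_t(Y)\le8L\sqrt{d|I|\,\nu(Y)/q}.\tag{10}$$

Taking $Y=X$ proves (8).

For (9), use (10) for $X_1$ only. If $t$ is the $m$th trial of $I$ and $x\in X_0$, then $\nu(x)+S_t(x)\ge m\nu(x)/2$, so $a_t(x)\le2/m$. Also, for each fixed $h\in\mathrm{conv}(H)$, (5) gives

$$\sum_s\mathbf E[b_sh(x_s)]\le q\sum_xD_t(x)h(x).$$

Apply (2) with $Y=X_0$, $b=2/m$ and $\alpha=\eta_c/16$. Since $x_t$ is independent of $\hat g^t$,

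$$4Z_t(X_0)\le\eta_c\,\mathbf E\,\hat g^t_c(x_t)+\frac{1024\,dL}{q\,m\,\eta_c}.$$

The last terms sum over $m\le T$ to $O(kdL^2/\eta_c)$. □

### 3.3 Choosing the Components

The benchmark may change freely on points that currently have probability zero. The following lemma shows that the total drift still accounts for such changes.

**Lemma 12** *If $s$ and $t$ lie in an interval $I$, then $D_t\{f_s\ne f_t\}\le W_I$.*

**Proof:** Let $Q_j$ be the distribution of $(x,f_j(x))$ when $x$ is drawn from $D_j$. Changing first the function and then the marginal shows that $d_{TV}(Q_j,Q_{j+1})\le w_j$. So $d_{TV}(Q_s,Q_t)\le W_I$. The set $\{(x,y):y\ne f_s(x)\}$ has probability 0 under $Q_s$ and probability $D_t\{f_s\ne f_t\}$ under $Q_t$. □

Write $f_I$ for the benchmark function on the first trial of $I$.

**Proof (of Theorem 5):** We may assume that $T$ is a power of two. Otherwise, append trials with marginal $D_T$, benchmark $f_T$ and fair-coin labels, which changes neither $W$ nor the regret.

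Fix a power of two $\rho$ with $1\le\rho\le T$. For each dyadic interval $I$ of length at least $\rho$, take two components $(I,+)$ and $(I,-)$, with the indicated signs and with penalty $\rho/|I|$. Then $k=2(1+\log_2(T/\rho))=O(L)$.

Define $g^*$ as follows. For the interval of all trials, let $g^*_{I,+}=f_1$ and $g^*_{I,-}=0$. For any other interval $I$, with parent $I'$, let

$$g^*_{I,+}=f_I\wedge\neg f_{I'},\qquad g^*_{I,-}=f_{I'}\wedge\neg f_I .$$

All these functions are in $H$. The vote telescopes to $u_t(g^*)=f_J(x_t)$, where $J$ is the interval of length $\rho$ that contains $t$. By Lemma 12, replacing each $f_t$ by this $f_J$ adds at most $\rho(W-1)$ expected mistakes.

Lemma 12 also gives $D_t\{f_I\ne f_{I'}\}\le2W_{I'}$ for $t\in I$. So the two components of $I$ pay a total expected penalty of at most $2\rho W_{I'}$. This sums to at most $4\rho(W-1)$ over the intervals of any one length less than $T$. The interval of all trials pays at most $\rho$. Therefore

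$$\sum_t\mathbf E\,r_t(g^*)\le\sum_t\mathbf E|f_t(x_t)-y_t|+2k\rho W .$$

We have $\sum_c1/\eta_c=kT/\rho$, and $\sum_c\sqrt{|I_c|V_{I_c}}\le k\sqrt{TW}$ by the Cauchy–Schwarz inequality. By Lemma 9 and (9), the regret is at most

$$O\Big(L\rho W+\frac{dL^4T}{\rho}+L^{5/2}\sqrt{dWT}\Big).$$

Let $\rho^*=L^{3/2}\sqrt{dT/W}$, which is at least 1 because $W\le2T$. If $\rho^*>T$, then $L^{5/2}\sqrt{dWT}>T$ and the theorem is trivial. Otherwise some allowed $\rho$ is within a factor of two of $\rho^*$, and gives the claimed bound.

Finally, run the scheme for all $1+\log_2T$ values of $\rho$, and combine the outputs by Lemma 2. This adds $O(\sqrt{TL})$ to the regret. Lemma 8 bounds the running time. □

**Proof (of Corollary 6):** Restart the strategy of Theorem 5 every $T_0=\lceil1/\gamma\rceil$ trials. Each complete run has total drift at most 3, so its regret is $O(T_0\sqrt{d\gamma}\,\ln^{5/2}(1/\gamma))$. This is at most $\epsilon T_0/2$ if $c_0$ is small enough. An incomplete last run contributes at most $T_0\le\epsilon T/2$. □

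**Proof (of Theorem 7):** Take $H=F$. Cut the trials into blocks of length $n$, the last possibly shorter. Use one component per block, with sign $+1$ and penalty 0, so that $k=1$.

Now $\Lambda_t$ is a sum of affine functions, one for each block, and only the current block affects the prediction. One call finds an exact minimizer for that block: list each real example once, and each probed instance twice with the label $(1+\xi_s)/2$.

Take $g^*_I=f_I$. By Lemma 9, Lemma 12 and (8), the regret is at most

$$nW+O\Big(L\sqrt{dT(\lceil T/n\rceil+W)}\Big).$$

If $dW>T$, the first claim is trivial. Otherwise take $n=\lceil d^{1/3}(T/W)^{2/3}\rceil$. Against a constant sequence the term $nW$ is absent, and we take $n=T$. □

## 4 Necessary Conditions

We now show that the cube root in Theorem 7 is unavoidable for strategies that can only optimize over $F$.

We allow a more powerful subroutine than a minimizer. Let $X$ be finite, and let the members of $F$ be listed in some fixed order. A *selection oracle* for $F$ takes any function $\Psi:\{0,1\}^X\to\mathbf R$, and returns the truth table of the first entry in the list that minimizes $\Psi$ over $F$. A *black-box strategy* is given $X$, $T$, $d$, $\gamma$ and this oracle, but no other information about $F$. Its computation between calls is unrestricted.

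The idea is to make the labels informative only on a small hidden set, and to make the benchmark change quickly there. Since the set is small, the drift is slow. Since the changes are quick, the whole sample carries little information about any one benchmark function. The oracle is then unlikely ever to select one of them from among exponentially many random functions, and without them the labels look like coin flips.

Fix $d\ge60$, $\gamma$ and $T$ with $d\le1/\gamma\le T\le2^{d/10}$. Put

$$\beta=\frac{(d\gamma)^{1/3}}4,\qquad n=\Big\lceil\frac\beta\gamma\Big\rceil .$$

Then $\beta\le1/4$ and $\beta/\gamma\ge d/4\ge1$, so

$$n\beta^2\le2\beta^3/\gamma=d/32.\tag{11}$$

Let $X$ be a large finite set, and let every $D_t$ be uniform on $X$. Make the following random choices, independently for each $x\in X$.

1. Declare $x$ *active* with probability $\beta$, and give it a uniform phase in $\{0,\dots,n-1\}$.
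2. Let $f_1(x)$ be a fair bit.
3. For $t>1$, let $f_t(x)$ be a fresh fair bit if $x$ is active and $t$ is congruent to its phase modulo $n$. Otherwise let $f_t(x)=f_{t-1}(x)$.

Under $P_t$, an active point $x$ has label $f_t(x)$, and any other point has a fair-coin label. Thus $f_t$ has the least error under $P_t$ of all functions on $X$. The class $F$ consists of $f_1,\dots,f_T$ and $2^{d-1}$ independent, uniformly random functions, called *decoys*, all listed in a uniformly random order. Since $|F|\le2^d$, its VC-dimension is at most $d$.

Fix a black-box strategy that never makes more than $2^{d/10}$ calls in total.

**Lemma 13** *Condition on any distinct values of $x_1,\dots,x_T$. The probability that the oracle ever selects an entry other than a decoy is at most $\beta/8$.*

**Proof:** For each $t$, imagine running the strategy with the same examples and random bits, but with the list cut down to the decoys and $f_t$. Let $E_t$ be the event that the entry $f_t$ is selected at some point in this run.

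Suppose that in the true run the first selected entry that is not a decoy is $f_t$. The imagined run for $t$ agrees with the true run up to and including that call, so $E_t$ occurs. It therefore suffices to bound $\sum_t\Pr(E_t)$.

The function $f_t$ is uniformly distributed. The label $y_s$ is a copy of the bit $f_t(x_s)$ if $x_s$ is active and its bit is not redrawn between trials $s$ and $t$. This has probability

$$\beta_s=\beta\,(1-|s-t|/n)_+ .$$

Otherwise $y_s$ is a fair bit independent of $f_t$. The instances are distinct, so given $f_t$ the labels are independent, and $y_s=f_t(x_s)$ with probability $(1+\beta_s)/2$.

Let $\Pr_0$ be the distribution under which the labels are instead independent fair bits, independent of $f_t$. Under $\Pr_0$, the $2^{d-1}+1$ entries of the shortened list are exchangeable and independent of the examples. At most $2^{d/10}$ of them are ever selected, so

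$$\Pr\nolimits_0(E_t)\le2^{d/10-d+1}.$$

The true distribution of the inputs to the imagined run has density $\prod_s(1\pm\beta_s)$ with respect to $\Pr_0$, where the sign records whether $y_s=f_t(x_s)$. We have $\sum_s\beta_s^2\le n\beta^2$. By (11), the second moment of this density under $\Pr_0$ is

$$\prod_s(1+\beta_s^2)\le e^{d/32}.$$

By the Cauchy–Schwarz inequality,

$$\sum_t\Pr(E_t)\le2^{d/10}\big(e^{d/32}\,2^{d/10-d+1}\big)^{1/2}\le\sqrt2\cdot2^{-0.3d}.$$

This is at most $\beta/8$, because $\beta\ge2^{-d/30}/4$ and $d\ge60$. □

**Theorem 14** *Let $d\ge60$ and $d\le1/\gamma\le T\le2^{d/10}$. There is a finite set $X$ with the following property. For every randomized black-box strategy that makes at most $2^{d/10}$ calls, there are a class $F$ of VC-dimension at most $d$, a selection oracle for it, distributions $P_1,\dots,P_T$ and functions $f_1,\dots,f_T\in F$ such that*

- *every $D_t$ is uniform on $X$,*
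- *$d_{TV}(P_t,P_{t+1})\le\gamma$ and $D_t\{f_t\ne f_{t+1}\}\le\gamma$ for all $t<T$,*
- *each $f_t$ has the least error under $P_t$ of all functions on $X$, and*
- *the regret against $f_1,\dots,f_T$ is at least $T(d\gamma)^{1/3}/16$.*

**Proof:** Use the random construction above. Below, $o(1)$ refers to $|X|\to\infty$ and is uniform over strategies.

The instances are distinct with probability $1-o(1)$. Given that they are, the labels are independent fair bits, independent of the decoys and their order. So if the list contained only the decoys, the strategy would make $T/2$ mistakes in expectation. By Lemma 13, the true run differs from that run with probability at most $\beta/8$.

The expected error of each $f_t$ is $(1-\beta)/2$. Averaged over the construction, the regret is therefore at least

$$T\Big(\frac12-\frac\beta8-\frac{1-\beta}2-o(1)\Big)=T\Big(\frac{3\beta}8-o(1)\Big).$$

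Both $d_{TV}(P_t,P_{t+1})$ and $D_t\{f_t\ne f_{t+1}\}$ equal the fraction of points at which $f_t$ and $f_{t+1}$ differ. This is an average of $|X|$ independent bits with mean $\beta/(2n)\le\gamma/2$. So the second condition holds with probability $1-o(1)$.

The regret never exceeds $T$. For large enough $X$, some outcome of the construction therefore satisfies the second condition and has regret at least $\beta T/4$. □

In Theorem 14 the total drift is at most $3\gamma T$. Thus Theorem 7 is optimal up to its factor of $L$ in this range, and an average regret of at most $\epsilon$ requires $\gamma\le4096\,\epsilon^3/d$. On the same problems, a minimizer for the smallest difference class gives average regret $O(L^{5/2}\sqrt{d\gamma})$.

Finally, a standard argument shows that no oracle can improve Theorem 5 by more than its logarithmic factor.

**Theorem 15** *Let $F$ have VC-dimension $d\ge1$, and let $K$ be an integer with $1\le K\le T/d$. Every strategy has regret at least $\sqrt{dKT}/16$ on some problem with total drift at most $K$.*

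**Proof:** Let every $D_t$ be uniform on a shattered set of size $d$. Cut the trials into $K$ epochs of length at most $\lceil T/K\rceil$. For each epoch, independently choose $f\in F$ with a uniformly random restriction to the shattered set, and use it as the benchmark. The total drift is at most $K$. Let each label agree with $f$ with probability $(1+\delta)/2$, where $\delta=\frac14\sqrt{dK/T}\le\frac14$.

Fix a trial $t$, the instance $x_t$, and the values of $f$ at the other shattered points. Fewer than $T/K$ trials of the epoch precede $t$. So the two values of $f(x_t)$ give distributions of the past whose relative entropy is at most

$$\frac{T}{Kd}\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{T}{Kd}\cdot\frac{8\delta^2}3=\frac16 .$$

By Pinsker's inequality, their total variation distance is less than $1/2$. The prediction therefore differs from $f(x_t)$ with probability at least $1/4$, and the trial contributes at least $\delta/4$ to the expected regret. Some choice of the functions attains this average. □

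## 5 Conclusion

For independent examples and a benchmark that drifts as slowly as the distribution, the average cost of noise depends on what the learner can optimize. Black-box optimization over $F$ gives the rate $\epsilon^3/d$, and no better in the range of Theorem 14. Optimization over differences of members of $F$ gives the noise-free rate $\epsilon^2/d$, up to logarithmic factors, in polynomial time.

Theorem 5 is a reduction, and does not remove the hardness of minimizing disagreements for classes such as halfspaces. Its polynomial is also large, and we do not know whether one call per trial would suffice.

Two further questions remain. The proof of Lemma 10 fails if later labels may depend on a discarded instance, so a different argument is needed for adaptively chosen labels. Also, Theorem 14 concerns black-box access only. It would be interesting to find an explicit class with an efficient minimizer for which beating the cube root is computationally hard.

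## References

[Bar92] P. L. Bartlett. Learning with a slowly changing distribution. *COLT*, 1992.

[BDGR22] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.

[BH26] G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

[BL97] R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 138(2), 1997.

[Bla24] M. Blanchard. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124, 2024.

[BRS24] A. Block, A. Rakhlin, and A. Shetty. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.

[CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[GG15] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

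[HHSY22] N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for smoothed adversaries. *NeurIPS*, 2022.

[HK16] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

[HKY15] S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. *ALT*, 2015.

[HL94] D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14(1), 1994.

[KSS94] M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17, 1994.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[Lon99] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37, 1999.

[LRS15] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

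[MCDD26] M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

[MM12] M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

[MU23] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory (A)*, 13, 1972.

[WGS23] C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. *COLT*, 2023.

[WSS24] C. Wu, J. Sima, and W. Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. *COLT*, 2024.

[XFB+23] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
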